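# Which activation functions are universal when only the biases are trained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with one hidden layer is a universal approximator exactly when its continuous activation function $\sigma$ is non-polynomial. We ask what happens when all non-bias weights are frozen at random values. Williams et al. proved universality for a class of activation functions that vanish on a half-line, and left other activation functions open. We show that the answer depends on the input dimension $n$ and on the scale $N^{-\beta}$ of the output weights, where $N$ is the width and $0\le\beta<1$. (i) For $\beta\ge\frac12$, which includes the standard initialization, universality in $L^2$ holds if and only if $\sigma$ is non-polynomial. (ii) For every $\beta$, uniform universality holds if $\sigma$ is non-affine and piecewise smooth of order greater than $n(\frac12-\beta)$. (iii) This threshold is sharp. In particular, for $\beta=0$ and $n\ge3$, there is a non-polynomial Lipschitz $\sigma$ whose wide networks cannot even approximate zero. (iv) The logarithm of the width needed to approximate Lipschitz functions within $\varepsilon$ is $\Theta(\varepsilon^{-1})$ for tanh, softplus and SiLU, and $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ for GELU and sine.

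## 1 Introduction and Overview

A neural network with $n$ inputs, $m$ outputs and one hidden layer of $N$ units computes a function
$$\rho_b(x)=N^{-\beta}\sum_{j=1}^N a_j\,\sigma(w_j\cdot x+b_j). \tag{1}$$
Here $a_j\in\mathbb R^m$ and $w_j\in\mathbb R^n$ are the *non-bias weights*, the $b_j\in\mathbb R$ are the *biases*, and $\beta$ fixes the scale of the output layer. If all parameters are free, then these functions approximate every continuous function on a compact set when $\sigma$ is sigmoidal (Cybenko, 1989). Among continuous $\sigma$, they do so exactly when $\sigma$ is non-polynomial (Leshno et al., 1993).

In *bias learning*, the non-bias weights are frozen and only $b$ is trained. This is a method for fine-tuning large models (Ben Zaken et al., 2022), and a model of learning without synaptic change. Williams et al. (2025) proved that bias learning is universal when $\beta=0$ and the frozen weights are uniformly random. Their proof finds a small subnetwork that approximates the target, and switches off all other units with very negative biases. It therefore requires $\sigma$ to vanish on a half-line. They verified their hypotheses for the ReLU, and left other activation functions to future work.

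The general case has an obstacle that is absent from classical approximation theory. A unit with a frozen output weight contributes to (1) whether or not it is needed, and for the sine or the leaky ReLU, no bias removes this contribution. The unused units must cancel each other, although their number grows with the width.

We determine how much smoothness this cancellation requires: the threshold is $n(\frac12-\beta)$ derivatives. At the standard scale $\beta=\frac12$, we recover the criterion of Leshno et al. in $L^2$. At the scale $\beta=0$, that criterion is false, although it remains valid for the commonly used activation functions. Our construction is quantitative, and for the usual analytic activation functions, it gives the optimal order of the logarithm of the width.

**Outline:** Section 2 fixes notation and recalls classical facts. Section 3 states our results, and Section 4 relates them to earlier work. Section 5 contains the proofs, with four lemmas deferred to the appendix. Section 6 concludes.

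## 2 Preliminaries

### 2.1 Notation and Definitions

Fix $n,m\ge1$, $\gamma>0$ and $0\le\beta<1$. All entries of all $a_j,w_j$ are independent and uniform on $[-\gamma,\gamma]$. Let $X=[-1,1]^n$. Since $\gamma$ is arbitrary, approximation on any compact set reduces to approximation on $X$ by extension and rescaling.

We write $\|\cdot\|_\infty$ for the maximum norm of a vector or function, and $\|\cdot\|_2$ for the $L^2$ norm under the uniform probability measure on $X$. Norms of univariate functions such as $\sigma^{(k)}$ are taken over $\mathbb R$. The modulus of continuity of $f$ is $\omega_f$. For a polynomial $p$, let $|p|$ be the Euclidean norm of its coefficient vector, and let $p_d$ be its homogeneous part of degree $d$. Positive constants $c,C$ may depend on the fixed data, but never on $N$.

For $f\in\mathcal C(X,\mathbb R^m)$, define the random variable
$$\mathcal E_N(f):=\inf_{b\in\mathbb R^N}\|f-\rho_b\|_\infty .$$
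We call $\sigma$ *bias-universal* if $\mathcal E_N(f)\to0$ in probability for every such $f$. We call $\sigma$ *$L^2$-bias-universal* if the same holds with $\|\cdot\|_2$ in place of $\|\cdot\|_\infty$.

### 2.2 Smoothness of activation functions

For $s=k+\tau$, with $k\ge0$ an integer and $0<\tau\le1$, the $C^s$ norm of a function is the largest of the uniform norms of its derivatives of order at most $k$ and the $\tau$-Hölder constants of those of order $k$.

**Definition 2.1.** A continuous $\sigma$ is *piecewise $s$-smooth* if there are a finite set $Z$ and a constant $C$ such that $\|\sigma-\sigma(b)\|_{C^s(I)}\le C$ for every interval $I\subseteq\mathbb R\setminus Z$ of length at most $1$ and every $b\in I$.

Such a $\sigma$ satisfies $|\sigma(y)-\sigma(z)|\le C|y-z|^\alpha$ for $|y-z|\le1$, where $\alpha:=\min(s,1)$. It grows at most linearly, so it is non-polynomial exactly when it is non-affine. Every Lipschitz function is piecewise $1$-smooth.

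### 2.3 Background on approximation theory

We use the following facts. See DeVore & Lorentz (1993) for the univariate ones.

**(F1)** (Jackson; Newman & Shapiro, 1964.) Every $f\in\mathcal C(X,\mathbb R^m)$ is within $C\omega_f(1/D)$ of a polynomial of degree at most $D$.

**(F2)** (Bernstein.) On $[-1,1]$, the function $|x|$ has distance at least $c/D$ from the polynomials of degree at most $D$. Functions that are holomorphic and uniformly bounded on a fixed neighborhood of $[-1,1]$ have distance at most $Ce^{-cD}$.

**(F3)** (Kolmogorov.) On $\mathbb R$, we have $\|g'\|_\infty\le\frac\pi2\|g\|_\infty^{1-1/k}\|g^{(k)}\|_\infty^{1/k}$ for $k\ge1$.

**(F4)** (Hörmander, 1976, Appendix A.) On $X$, we have $\|g\|_{C^t}\le C\|g\|_\infty^{1-t/s}\|g\|_{C^s}^{t/s}$ for $0<t<s$.

**(F5)** (Plancherel & Pólya, 1937.) If $g\in L^2$ is supported in $X$, and the points $\xi_j\in\mathbb R^n$ have mutual distances at least $1$, then $\sum_j|\widehat g(\xi_j)|^2\le C\|g\|_2^2$. Here $\widehat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$.

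**(F6)** If $p$ has degree at most $r$, where $r\ge1$, then $|p|\le e^{Cr}\|p\|_2$. This follows by expanding $p$ in orthonormal products of Legendre polynomials, whose coefficients grow at most exponentially with the degree.

## 3 Main Results

**Theorem 3.1.** Let $\frac12\le\beta<1$. A continuous $\sigma$ is $L^2$-bias-universal if and only if it is non-polynomial.

**Theorem 3.2.** Let $0\le\beta<1$, and let $\sigma$ be non-affine and piecewise $s$-smooth, where $s>\max\{0,n(\frac12-\beta)\}$. Then $\sigma$ is bias-universal. More precisely, there are $C,\delta>0$ such that, with probability $1-O(N^{-2})$,
$$\mathcal E_N(f)\le C\,\omega_f\Big(\frac{\log\log N}{\log N}\Big)+N^{-\delta} \tag{2}$$
holds simultaneously for all $f\in\mathcal C(X,\mathbb R^m)$ with $\|f\|_\infty\le\log N$.

**Theorem 3.3.** Let $0\le\beta<1$.

1. For $t>0$, the function $\sigma_t(z):=\sum_{k\ge0}2^{-kt}\cos(2^kz)$ is bias-universal if and only if $t>n(\frac12-\beta)$. The same criterion holds in $L^2$. If $t<n(\frac12-\beta)$, then $\inf_b\|\rho_b\|_2\to\infty$ in probability.
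2. There is a continuous non-polynomial $\sigma$ that is not bias-universal.

Let $N_\sigma(\varepsilon)$ be the least $N$ for which, with probability at least $\frac12$, every $1$-Lipschitz $f$ with $\|f\|_\infty\le1$ satisfies $\mathcal E_N(f)\le\varepsilon$.

**Theorem 3.4.** Let $0\le\beta<1$, and let $\sigma$ be smooth and non-affine, with bounded derivative.

1. If $c^kk!\le\|\sigma^{(k)}\|_\infty\le C^kk!$ for all $k\ge2$, then $\log N_\sigma(\varepsilon)=\Theta(\varepsilon^{-1})$.
2. If $\|\sigma^{(k)}\|_\infty\le C^k(k!)^\tau$ for some $\tau<1$ and all $k\ge2$, then $\log N_\sigma(\varepsilon)=\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$.

## 4 Discussion

The series defining $\sigma_t$ converges in $C^s$ for every $s<t$. Thus Theorem 3.3 shows that the threshold in Theorem 3.2 cannot be lowered, and that $L^2$ cannot be replaced by the uniform norm in Theorem 3.1. The restriction $\beta<1$ is also needed, since for $\beta\ge1$ and piecewise $s$-smooth $\sigma$, the functions (1) form an equicontinuous family.

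**Corollary 4.1.**

1. The ReLU, leaky ReLU, ELU, absolute value, tanh, logistic, arctan, softplus, SiLU, GELU, erf and sine functions are bias-universal for all $n$ and all $0\le\beta<1$.
2. For $\beta=\frac12$, every non-affine Lipschitz function is bias-universal in every dimension. For $\beta=0$, this is true when $n=1$, and false when $n\ge3$.

Indeed, the functions in the first part are piecewise $s$-smooth for every $s$, and the counterexample in the second part is $\sigma_{5/4}$.

The first part of Theorem 3.4 applies to tanh, logistic, arctan, softplus and SiLU. Their derivatives are bounded and holomorphic on a strip, which gives the upper bounds on $\|\sigma^{(k)}\|_\infty$. Their Taylor series at $0$ give the lower bounds for one parity of $k$, and (F3) with $k=2$ gives the other parity. The second part applies to sine with $\tau=0$, and to GELU and erf with $\tau=\frac12$. When all weights are free, $O(\varepsilon^{-n})$ units suffice for these activation functions (Mhaskar, 1996), so freezing the weights has an exponential cost.

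The closest earlier work is that of Williams et al. (2025), whose argument is related to pruning random networks (Malach et al., 2020). Other work on frozen weights retains a trainable multiplier for each unit. Chong (2020) considers random first-layer weights with a trained output layer, and Giannou et al. (2023) train the scales and shifts of normalization layers. In all of these settings, unused units can be removed. Li et al. (2023) study the limitations caused by bounded hidden parameters.

Several of our tools have precedents. Smoothing $\sigma$ by averaging over biases goes back to Leshno et al. (1993). Chong (2020) uses the almost sure non-singularity of the generalized Vandermonde matrix of the non-bias weights to span the polynomials. Lemma 5.1 is a quantitative form of this with coefficients in $[0,1]$, which lets us interpret them as probabilities. Lemma 5.2 combines the partial coloring method of Beck (1981) with repeated halving, in the spirit of Lovász et al. (1986). Matoušek (1996) and Siegel (2023) use discrepancy to approximate zonoids and to sparsify networks with free weights. Finally, we pair nearly opposite units, as symmetric initialization does exactly (Chizat et al., 2019). We find the pairs with a space-filling curve, as in Bartholdi & Platzman (1983).

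## 5 A Relaxation Approach for Proving Bias-Universality

We first allow each unit to have a *probability distribution* of biases, so that its output becomes an average. Mixing two distributions, with weights $1-\theta$ and $\theta$, then gives the unit an adjustable coefficient $\theta\in[0,1]$. The next lemma shows what such coefficients can do.

**Lemma 5.1.** There is a constant $C_0=C_0(n,m)$ with the following property. Let $r\ge1$ and $\Gamma=e^{C_0r}$, and let $(a_j,w_j)$, for $1\le j\le J$, be independent and uniform on $[-\zeta,\zeta]^m\times[-h,h]^n$. With probability at least $1-\Gamma e^{-J/\Gamma}$, the following holds for all smooth $v:\mathbb R\to\mathbb R$, all $0\le d\le r$, and all homogeneous $\mathbb R^m$-valued polynomials $p$ of degree $d$. If
$$\Theta:=\frac{\Gamma\,|p|\,d!}{\zeta h^d|v^{(d)}(0)|}\le J,$$
then there are $\theta_j\in[0,1]$ such that
$$\Big\|\sum_j\theta_ja_jv(w_j\cdot x)-p\Big\|_\infty\le\zeta\Theta\,(nh)^{r+1}\sup_{|z|\le nh}\frac{|v^{(r+1)}(z)|}{(r+1)!}.$$

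The proof is in Appendix A. As a warm-up, we deduce Theorem 3.1, for which the biases can simply be drawn independently from their distributions.

**Proof of Theorem 3.1.** If $\sigma$ is a polynomial, then all $\rho_b$ lie in one finite-dimensional space, so universality fails. Assume that $\sigma$ is non-polynomial, and fix $f$ and $\varepsilon>0$. Let $J=\lceil N^{(1+\beta)/2}\rceil$, so that $J/N^\beta\to\infty$ and $\sqrt J/N^\beta\to0$.

Give the first $N-J$ units bias $0$, and let $G$ be their contribution to (1). Let $\Pi_D$ be the orthogonal projection onto the polynomials of degree at most $D$. The summands of $G$ are independent and centered, and $\beta\ge\frac12$. Hence $\mathbb E\|G\|_2^2\le C$, and
$$\mathbb E\|(I-\Pi_D)G\|_2^2\le\mathbb E\|(I-\Pi_D)\,a_1\sigma(w_1\cdot x)\|_2^2 .$$
The right side tends to $0$ as $D\to\infty$, by dominated convergence. So there are $D\ge1$ and $B$, independent of $N$, such that with probability at least $1-\varepsilon$, the polynomial $p=\Pi_D(f-G)$ satisfies $|p|\le B$ and $\|f-G-p\|_2\le\varepsilon$.

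Fix a smooth, compactly supported probability density $\nu$. For each $d\le D$, there is another such density $\nu_d$ for which
$$v_d(z):=\int\sigma(z+b)(\nu_d-\nu)(b)\,db$$
satisfies $v_d^{(d)}(0)\ne0$. Otherwise, the distribution $\sigma^{(d)}$ would take the same value on all such densities. It would then be constant, and $\sigma$ would be a polynomial.

Fix $h\in(0,\gamma)$. With probability $1-o(1)$, a positive fraction of the last $J$ units satisfy $\|w_j\|_\infty\le h$. Divide them evenly, in order of index, into groups $S_0,\dots,S_D$. Apply Lemma 5.1 to $S_d$, with $r=D$, $\zeta=\gamma$, $v=v_d$ and target $N^\beta p_d$. Its hypothesis holds for large $N$, because $J/N^\beta\to\infty$. The errors total at most $ChN^\beta$, with $C$ independent of $h$, and we choose $h$ so that $Ch\le\varepsilon$.

Give unit $j\in S_d$ the distribution $(1-\theta_j)\nu+\theta_j\nu_d$, and give the rest of the last $J$ units the distribution $\nu$. Their averaged contribution to (1) is within $\varepsilon$ of
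$$p+N^{-\beta}\sum_{j>N-J}a_j\int\sigma(w_j\cdot x+b)\nu(b)\,db .$$
The second term has expected squared norm $O(JN^{-2\beta})=o(1)$. Drawing the biases independently adds an error of expected squared norm $O(JN^{-2\beta})$, since they lie in a fixed compact set. Thus, with probability at least $1-\varepsilon-o(1)$, some $b$ satisfies $\|f-\rho_b\|_2\le3\varepsilon$. ∎

For $\beta<\frac12$, independent sampling is too inaccurate. The following replacement is proved in Appendix B.

**Lemma 5.2.** Fix $t>0$. Let $V_1,\dots,V_J$ be random functions $X\to\mathbb R^m$, each always of $C^t$ norm at most $1$. Then we can choose a possible value $g_j$ of each $V_j$ so that
$$\Big\|\sum_j(g_j-\mathbb EV_j)\Big\|_\infty\le CJ^{\max\{0,\,1/2-t/n\}}(\log 3J)^C .$$

For the next lemma, let $\sigma$ be non-affine and piecewise $s$-smooth. Set $\iota=0$ if $\sigma$ is bounded, and $\iota=1$ otherwise. Define
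$$\varphi(z,b):=\sigma(z+b)-\iota\,\sigma(b).$$
For $\|w\|_\infty\le\gamma$, the functions $x\mapsto\varphi(w\cdot x,b)$ are bounded in $C^\alpha(X)$, uniformly over all $b\in\mathbb R$. Those with $\operatorname{dist}(b,Z)>n\|w\|_\infty$ are also uniformly bounded in $C^s(X)$.

**Lemma 5.3.** For all large $N$, there are a number $\Lambda$ with $\max\{e,n,1/\gamma\}\le\Lambda\le C\log N$, an affine function $\ell$ with $|\ell|\le C$ and $\iota\ell(0)=0$, and compactly supported probability measures $\nu$ and $\nu_d$ (for $\iota\le d\le\log N$), such that:

1. The support of $\nu$ has distance more than $n\gamma$ from $Z$, and $|\int\varphi(z,b)\,d\nu(b)-\ell(z)|\le CN^{-2}$ for $|z|\le n\gamma$.
2. Each $v_d(z):=\int\varphi(z,b)\,d\nu_d(b)-\ell(z)$ is smooth, with $|v_d^{(d)}(0)|\ge\Lambda^{-d-1}d!$ and $\|v_d^{(k)}\|_\infty\le\Lambda^kk!$ for $2\le k\le\log N$.
3. For $d\le1$, the support of $\nu_d$ has distance at least $c$ from $Z$.

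Under the hypothesis of Theorem 3.4(1), we can take $Z=\emptyset$, and $\Lambda$ independent of $N$.

**Lemma 5.4.** Let $\zeta=N^{-\eta}$, where $0<\eta<\frac1{3(m+n)}$. With probability $1-O(N^{-2})$, the units can be divided into pairs $\{j,l\}$ satisfying
$$\|a_j+a_l\|_\infty\le\zeta,\qquad\|w_j-w_l\|_\infty\le\zeta,$$
together with at most one unpaired unit $j$, which satisfies $\|a_j\|_\infty\le\zeta$.

Both lemmas are proved in Appendix C.

**Outline of strategy for proving Theorem 3.2.** Under the distribution $\nu$, every unit is nearly affine, so the whole network is nearly an affine function of size about $\sqrt N$. We use Lemma 5.1, on groups of units with small weights, to cancel this function and to produce a polynomial approximant of $f$.

We then round the distributions to actual biases. The bound in Lemma 5.2 never tends to zero, so it does not suffice by itself when $\beta=0$. We therefore round each pair from Lemma 5.4 as one object with a common bias. Every object to be rounded then has polynomially small norm.

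**Proof of Theorem 3.2.** Let $\eta=\frac{1-\beta}{10(m+n)}$ and $\zeta=N^{-\eta}$, and take $\Lambda,\ell,\nu,\nu_d,v_d$ from Lemma 5.3. Define
$$r=\Big\lfloor\frac{c_1\log N}{\log\Lambda}\Big\rfloor,\qquad h=\Lambda^{-2-4/c_1},\qquad D=\Big\lfloor\frac{c_2\log N}{\log\Lambda}\Big\rfloor .$$
Choose $c_1\in(0,\frac12)$ so small that $\Gamma=e^{C_0r}\le N^{\eta/10}$. Note that $h=N^{-o(1)}$, $h\le\gamma$, and
$$(nh\Lambda)^{r+1}\le N^{-4}. \tag{3}$$

Given $f$, let $p$ be a polynomial of degree at most $D$ as in (F1), so that $\|p\|_\infty\le C\log N$. By (F6) and Lemma 5.3(2), we can choose $c_2\in(0,c_1)$, independently of $f$, so that for large $N$,
$$|p|\le N^{\eta/10},\qquad h^d|v_d^{(d)}(0)|/d!\ge N^{-\eta/10}\quad(\iota\le d\le D). \tag{4}$$
The random events used below do not depend on $f$, and their failure probabilities total $O(N^{-2})$.

*Step 1: the groups.* The number of units with $\|a_j\|_\infty\le\zeta$ and $\|w_j\|_\infty\le h$ is binomial, with mean $N^{1-m\eta-o(1)}\ge N^{1-(1-\beta)/10-o(1)}$. By Chernoff's bound, we can select from them, in order of index, disjoint groups $S_\iota,\dots,S_D$ with
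$$|S_d|=\lceil N^{1-(1-\beta)/5}\rceil\quad(d\le1),\qquad|S_d|=\lceil N^{\beta+3\eta/2}\rceil\quad(d\ge2).$$
Conditionally on these index sets, the weights in each group have the distribution required by Lemma 5.1. Since $|S_d|/\Gamma\ge N^\eta$, we may assume that its conclusion holds for every group.

*Step 2: the relaxed network.* Let $q(x)=\sum_{j=1}^Na_j\ell(w_j\cdot x)$. Hoeffding's inequality gives $|q|\le C\sqrt{N\log N}$. Also, $q(0)=0$ if $\iota=1$.

Apply Lemma 5.1 to $S_d$, with $v=v_d$ and target $N^\beta p_d-q_d$. By (4), for large $N$,
$$\Theta\le N^{\beta+13\eta/10}\quad(d\ge2),\qquad\Theta\le2N^{\max\{\beta,1/2\}+13\eta/10}\quad(d\le1).$$
In both cases $\Theta\le|S_d|$. For $d\le1$, this uses $\max\{\beta,\frac12\}\le1-\frac{1-\beta}2$ and $\eta\le\frac{1-\beta}{20}$. By (3), the error for each group is at most $N^{-3}$.

Let $\pi_j=(1-\theta_j)\nu+\theta_j\nu_d$ for $j\in S_d$, and let $\pi_j=\nu$ for all other $j$. By Lemma 5.3(1), uniformly on $X$,
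$$\begin{aligned}\sum_ja_j\int\varphi(w_j\cdot x,b)\,d\pi_j(b)&=q(x)+\sum_d\sum_{j\in S_d}\theta_ja_jv_d(w_j\cdot x)+O(N^{-1})\\&=N^\beta\big(p(x)-\iota p(0)\big)+O(N^{-1}).\end{aligned} \tag{5}$$

*Step 3: rounding.* Take the pairs from Lemma 5.4, and dissolve every pair that meets a group. Each unit that is now unpaired satisfies $\|a_j\|_\infty\le2\zeta$.

First consider $j\in S_2\cup\dots\cup S_D$. The random function $a_j\varphi(w_j\cdot x,b)$, with $b\sim\pi_j$, has $C^\alpha$ norm at most $C\zeta$. Lemma 5.2 gives biases for these units that change (5) by at most
$$C\zeta\,(DN^{\beta+3\eta/2})^{1/2}(\log N)^C\le N^{\beta/2-\eta/4+o(1)}. \tag{6}$$

For every other unit, the support of $\pi_j$ has distance more than $n\|w_j\|_\infty$ from $Z$. This follows from Lemma 5.3(1) and (3), since either $Z=\emptyset$, or we may take $\Lambda=C\log N$, so that $h\to0$. Fix $t$ with $\max\{0,n(\frac12-\beta)\}<t<s$. The random function of each remaining unpaired unit has $C^t$ norm at most $C\zeta$.

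To each intact pair $\{j,l\}$, associate the single random function
$$a_j\varphi(w_j\cdot x,b)+a_l\varphi(w_l\cdot x,b),\qquad b\sim\nu .$$
Its expectation is the contribution of the pair to (5). Its uniform norm is at most $C\zeta^\alpha$, and its $C^s$ norm is at most $C$. By (F4), its $C^t$ norm is at most $C\zeta^{\alpha(1-t/s)}$. Since $\max\{0,\frac12-\frac tn\}\le\beta$, Lemma 5.2 gives biases for all remaining units that change (5) by at most
$$N^{\beta-\eta\alpha(1-t/s)+o(1)}. \tag{7}$$

Combining (5), (6) and (7), we obtain a constant $\delta>0$ and biases such that
$$\Big\|N^{-\beta}\sum_ja_j\varphi(w_j\cdot x,b_j)-p+\iota p(0)\Big\|_\infty\le N^{-\delta}. \tag{8}$$
If $\iota=0$, this says that $\|\rho_b-p\|_\infty\le N^{-\delta}$.

*Step 4: the constant term.* Suppose that $\iota=1$. Then $\sigma(\mathbb R)$ contains a half-line. With probability $1-O(N^{-2})$, there is a set $A$ of $2m$ units with $\|w_j\|_\infty\le\zeta$, whose vectors $a_j$ contain $0$ in the interior of their convex hull. Indeed, it suffices to find one such unit with $a_j$ in a small fixed neighborhood of each point $\pm\frac\gamma2e_i$, where $e_i$ is a standard basis vector. Each unit qualifies with probability at least $c\zeta^n$.

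Every vector is a non-negative combination of these $a_j$. By translating and possibly negating, every vector is also a combination with all coefficients in any prescribed half-line. We can therefore reset the biases in $A$ so that
$$\sum_{j=1}^Na_j\sigma(b_j)=N^\beta p(0).$$
For $j\in A$ and all $b$, we have $|\varphi(w_j\cdot x,b)|\le C\zeta^\alpha$. Hence (8) remains true after decreasing $\delta$, and it now says that $\|\rho_b-p\|_\infty\le N^{-\delta}$.

In both cases, (F1) and the subadditivity of $\omega_f$ give
$$\mathcal E_N(f)\le C\,\omega_f\Big(\frac{\log\Lambda}{\log N}\Big)+N^{-\delta}. \tag{9}$$
Since $\Lambda\le C\log N$, this proves (2). ∎

**Proof of Theorem 3.3.** (1) Sufficiency follows from Theorem 3.2. For necessity, let $0<t\le n(\frac12-\beta)$. By considering one output coordinate, we may assume that $m=1$.

Fix a smooth function $\chi$ supported in $X$ with $\widehat\chi(0)=1$, and let $g=N^\beta\chi\rho_b$. Then
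$$\widehat g(\xi)=\frac12\sum_{l=1}^N\sum_{k\ge0}\sum_\pm a_l\,2^{-kt}e^{\pm i2^kb_l}\,\widehat\chi(\xi\mp2^kw_l). \tag{10}$$
The biases affect only the phases in (10). We shall find many frequencies at which one term dominates all the others.

Fix $L\ge1$, and let $R$ be the least power of $2$ with $R^n\ge LN$. Constants in this proof do not depend on $L$. Define
$$Y_j=\sum_{l\ne j}\ \sum_{2^k\ge R/2}\ \sum_\pm2^{-kt}|\widehat\chi(Rw_j\mp2^kw_l)|.$$
The density of $2^kw_l$ is at most $C2^{-kn}$, and $\widehat\chi$ is integrable. Hence $\mathbb EY_j\le CNR^{-t-n}\le CR^{-t}/L$.

Call $j$ *bad* if $Y_j>R^{-t}/8$, or if $Rw_j$ is within distance $1$ of some other $Rw_l$. Each $j$ is bad with probability at most $C/L$. Call $j$ *good* if it is not bad, $|a_j|\ge\gamma/2$, and $\|w_j\|_\infty\ge\gamma/2$. The last two conditions hold together with probability at least $\frac14$. By Markov's inequality and the law of large numbers, there are at least $N/10$ good indices with probability at least $1-C/L-o(1)$.

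Evaluate (10) at $\xi=Rw_j$, where $j$ is good. The term with $l=j$, $2^k=R$ and the upper sign has magnitude at least $\gamma R^{-t}/4$. The terms counted by $Y_j$ total at most $\gamma R^{-t}/16$. Every other term has $l=j$ or $2^k\le R/4$, and in either case the argument of $\widehat\chi$ has norm at least $\gamma R/4$. Since $\widehat\chi$ decays faster than every power and $N\le R^n$, these terms total $o(R^{-t})$.

Thus, for large $N$, we have $|\widehat g(Rw_j)|\ge\gamma R^{-t}/8$ for every good $j$ and *every* $b$. By (F5), with probability at least $1-C/L-o(1)$,
$$\inf_b\|\rho_b\|_2\ge cN^{1/2-\beta}R^{-t}\ge c'L^{-t/n}N^{1/2-\beta-t/n}.$$
Taking $L$ large shows that the zero function cannot be approximated in probability, even when the last exponent is zero. If the exponent is positive, then divergence in probability follows, since $L$ is arbitrary.

(2) Again assume that $m=1$. Choose integers $N_k\to\infty$ so that $\kappa_k:=N_k^{-(1-\beta)/2}$ satisfies $\kappa_{k+1}\le\kappa_k/100$. Let
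$$\sigma(z)=\sum_{k\ge1}\kappa_k\cos(\lambda_kz),$$
where the increasing positive integers $\lambda_k$ are chosen inductively below. This function is continuous, periodic and non-constant, hence non-polynomial.

Given $\lambda_1,\dots,\lambda_{k-1}$, choose $\delta_k\in(0,1)$ so that the sum of the first $k-1$ terms oscillates by at most $\kappa_k/10$ on each interval of length $\gamma\delta_k$. Let $N=N_k$. Almost surely, the first coordinates $w_{j,1}$ are rationally independent. By Kronecker's theorem, the ray $\{(yw_{j,1})_{j\le N}:y\ge0\}$ is then dense in $(\mathbb R/2\pi\mathbb Z)^N$. By compactness, we can choose $\lambda_k$ so that, with probability at least $\frac12$, the part with $y\le\lambda_k\delta_k$ is $\frac1{10}$-dense in the maximum metric.

On this event, for every $b$, there are points $x^\pm\in[0,\delta_k]\times\{0\}^{n-1}$ at which each $\cos(\lambda_k(w_j\cdot x^\pm+b_j))$ is within $\frac1{10}$ of $\pm\operatorname{sgn}a_j$. Therefore
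$$\rho_b(x^+)-\rho_b(x^-)\ge N^{-\beta}\kappa_k\Big(\frac{18}{10}-\frac1{10}-\frac2{99}\Big)\sum_j|a_j|.$$
So $\mathcal E_{N_k}(0)\ge cN_k^{(1-\beta)/2}$ with probability at least $\frac12-o(1)$. ∎

**Proof of Theorem 3.4.** In both cases, $\sigma$ is piecewise $s$-smooth for every $s$. The upper bounds follow from (9), where $\Lambda$ is constant in case (1).

For the lower bounds, let $f(x)=|x_1|e_1$, and restrict to the first coordinate axis. In case (1), the functions $x_1\mapsto\sigma(wx_1+b)-\sigma(b)$, for $|w|\le\gamma$ and $b\in\mathbb R$, are holomorphic and uniformly bounded on a fixed neighborhood of $[-1,1]$. By (F2), every $\rho_b$ is within $CNe^{-cD}$ of a polynomial of degree at most $D$. In case (2), Taylor's theorem improves this to $CNe^{-cD\log D}$.

By (F2), there is $D\ge c/\varepsilon$ such that $f$ has distance at least $2\varepsilon$ from these polynomials. Hence $\mathcal E_N(f)\le\varepsilon$ forces $CNe^{-cD}\ge\varepsilon$ in case (1), and $CNe^{-cD\log D}\ge\varepsilon$ in case (2). Taking logarithms gives the result. ∎

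## 6 Conclusion and Further Remarks

When only the biases are trained, the scale of the frozen weights decides whether non-polynomiality is enough. For $\frac12\le\beta<1$, it is enough in $L^2$. For larger output weights, the unused units can create more high-frequency error than the biases can cancel, and the smoothness that prevents this grows linearly with the input dimension.

We have treated one hidden layer with uniformly distributed weights. Gaussian weights may give different rates in Theorem 3.4. Also, our threshold is sharp as a condition on the order of smoothness, but it does not classify each individual activation function at or below that order. For example, we do not know whether every non-affine Lipschitz function is bias-universal when $n=2$ and $\beta=0$.

## References

- J. J. Bartholdi and L. K. Platzman. A fast heuristic based on spacefilling curves for minimum-weight matching in the plane. *Inform. Process. Lett.* 17, 1983.
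- J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 1981.
- E. Ben Zaken, S. Ravfogel and Y. Goldberg. BitFit: Simple parameter-efficient fine-tuning for transformer-based masked language-models. *ACL*, 2022.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- K. F. E. Chong. A closer look at the approximation capabilities of neural networks. *ICLR*, 2020.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.
- R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
- A. Giannou, S. Rajput and D. Papailiopoulos. The expressive power of tuning only the normalization layers. arXiv:2302.07937, 2023.
- L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62, 1976.
- M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
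- M. Li, S. Sonoda, F. Cao, Y. G. Wang and J. Liang. How powerful are shallow neural networks with bandlimited random weights? *ICML*, 2023.
- L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.
- J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.
- H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8, 1996.
- D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.
- M. Plancherel and G. Pólya. Fonctions entières et intégrales de Fourier multiples II. *Comment. Math. Helv.* 10, 1937.
- J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
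- E. Williams, A. Payeur, A. H.-W. Ryoo, T. Jiralerspong, M. G. Perich, L. Mazzucato and G. Lajoie. Expressivity of neural networks with random weights and learned biases. *ICLR*, 2025.

## A Proof of Lemma 5.1

Let $K=m\binom{n+r}r$. Consider the vectors
$$\Phi_j=\big((a_j/\zeta)(w_j/h)^\mu\big)_{|\mu|\le r}\in[-1,1]^K,$$
where $\mu$ ranges over multi-indices. They are centered. For a unit vector $e\in\mathbb R^K$, we have $\mathbb E\langle e,\Phi_j\rangle^2=\frac13\|p_e\|_2^2$, where $p_e$ is the polynomial with coefficient vector $e$. By (F6), this is at least $\lambda:=e^{-Cr}$.

Let $\tau=\lambda/(4K)$. By Hoeffding's inequality, except with probability $4K^2e^{-J\tau^2/2}$, all entries of the empirical means of $\Phi_j$ and $\Phi_j\Phi_j^\top$ are within $\tau$ of their expectations. For $|y|\le\sqrt K$, we have $\max\{y,0\}\ge\frac12(y+y^2/\sqrt K)$. Hence every unit vector $e$ satisfies
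$$\sum_j\max\{\langle e,\Phi_j\rangle,0\}\ge\frac J2\Big(\frac{\lambda-K\tau}{\sqrt K}-\sqrt K\tau\Big)=\frac{J\lambda}{4\sqrt K}.$$
The left side is the support function of the convex set $\sum_j[0,1]\Phi_j$. For $C_0$ large enough, this set therefore contains the ball of radius $J/\Gamma$ about $0$, with the stated probability. By scaling, every $y$ with $|y|\le J/\Gamma$ equals $\sum_j\theta_j\Phi_j$ for some $0\le\theta_j\le\Gamma|y|/J$.

Write $p=\sum_{|\mu|=d}p_\mu x^\mu$. Take
$$y_\mu=\frac{\mu!\,p_\mu}{\zeta h^dv^{(d)}(0)}\quad(|\mu|=d),\qquad y_\mu=0\quad(|\mu|\ne d).$$
Since $\mu!\le d!$, we have $\Gamma|y|\le\Theta\le J$, and the resulting coefficients satisfy $\sum_j\theta_j\le\Theta$. The Taylor polynomial of order $r$ of $\sum_j\theta_ja_jv(w_j\cdot x)$ at $0$ is exactly $p$. Since $|w_j\cdot x|\le nh$, the univariate Taylor remainder gives the error bound. ∎

## B Proof of Lemma 5.2

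Write $B(J)=CJ^{\max\{0,1/2-t/n\}}(\log3J)^C$, where $C$ may increase during the proof.

*Balancing signs.* We claim that for any $g_1,\dots,g_J$ of $C^t$ norm at most $1$, there are signs $\epsilon_j$ with $\|\sum_j\epsilon_jg_j\|_\infty\le B(J)$. This is trivial for bounded $J$.

For large $J$, divide $X$ into $Q^n$ equal cubes, where $Q=\lfloor(cJ/\log J)^{1/n}\rfloor$. On each cube, let $Pg_j$ be the Taylor polynomial of $g_j$ of degree $\lceil t\rceil-1$ at the center. Then $\|g_j-Pg_j\|_\infty\le CQ^{-t}$, and $Pg_j$ is described by at most $CQ^n$ coefficients in $[-1,1]$. Fix a grid of $J^{O(1)}$ points, so fine that every function of $C^t$ norm at most $1$ changes by at most $J^{-t-1}$ on moving to the nearest grid point.

By Hoeffding's inequality and a union bound, at least half of all sign vectors satisfy
$$\Big\|\sum_j\epsilon_j(g_j-Pg_j)(x)\Big\|_\infty\le CQ^{-t}\sqrt{J\log J}$$
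at every grid point $x$. Classify these sign vectors by the coefficients of $\sum_j\epsilon_jPg_j$, rounded down to multiples of $J^{-t}$. For $c$ small, there are at most $(3J^{t+1})^{CQ^n}\le2^{J/4}$ classes. So some class has at least $2^{3J/4-1}$ members.

A Hamming ball of radius $J/10$ has at most $2^{J/2}$ members. Thus this class contains $\epsilon,\epsilon'$ that differ in more than $J/10$ positions, and
$$\Big\|\sum_j\frac{\epsilon_j-\epsilon_j'}2g_j\Big\|_\infty\le CQ^{-t}\sqrt{J\log J}+CJ^{-t}\le B(J).$$
This assigns signs to more than a tenth of the functions. Repeating on the remaining functions, $O(\log J)$ times, proves the claim.

*Halving.* Let $T$ be the least power of $2$ with $T\ge J^2$. Draw $T$ copies of each $V_j$, all independently, and let $\overline V_j$ be the average of the $j$-th list. Hoeffding's inequality on a grid as above shows that, for some outcome,
$$\Big\|\sum_j(\overline V_j-\mathbb EV_j)\Big\|_\infty\le C .$$

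Split each list into two halves, with averages $\overline V_j\pm\Delta_j$. Then $\|\Delta_j\|_{C^t}\le1$. By the claim, we can keep one half of each list while changing the sum of the averages by at most $B(J)$. After $\log_2T$ such steps, each list has one member. The total error is at most $C+B(J)\log_2T$, as required. ∎

## C Proofs of remaining lemmas

### C.1 Proof of Lemma 5.3

Let $T=N^2$, and let $\nu$ be uniform on $[B,B+T]$, where $B$ exceeds every point of $Z$ by more than $n\gamma$. Put $F(z)=\int\varphi(z,b)\,d\nu(b)$ and $\ell(z)=F(0)+F'(0)z$. Then
$$F'(z)=\frac{\sigma(B+T+z)-\sigma(B+z)}T .$$
Since $\sigma$ has uniformly bounded oscillation on unit intervals, we have $|F'(0)|\le C$, and $|F'(z)-F'(0)|\le C/T$ for $|z|\le n\gamma$. Also, $F(0)$ is bounded if $\iota=0$, and zero if $\iota=1$. This proves (1) and the assertions about $\ell$.

Let $\psi$ be the probability density proportional to $\exp(-1/(1-b^2/\varrho^2))$ on $(-\varrho,\varrho)$. This standard bump function satisfies $\|\psi^{(k)}\|_\infty\le C^{k+1}(k!)^2$. Let $u(z)=\int\sigma(z+b)\psi(b)\,db$.

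We can fix $\varrho>0$ so that $u'$ is non-constant on the open set $U=\{b:\operatorname{dist}(b,Z)>2\varrho\}$. Otherwise, letting $\varrho\to0$ would show that $\sigma$ is affine, with a common slope, on all components of $\mathbb R\setminus Z$. By continuity, $\sigma$ would be affine. Note that $u$ is also non-constant on $U$.

For $k\ge1$, we have $\int\psi^{(k)}=0$, so the bounded oscillation of $\sigma$ gives $\|u^{(k)}\|_\infty\le C^k(k!)^2$. Since $u''$ is not identically zero, (F3) applied to $u'$ gives $\|u^{(d)}\|_\infty\ge c^d$ for $d\ge2$.

Let $\nu_d$ have density $\psi(\,\cdot-y_d)$, so that
$$v_d(z)=u(z+y_d)-\iota u(y_d)-\ell(z).$$
For $d\ge2$, choose $y_d$ with $|u^{(d)}(y_d)|\ge\frac12\|u^{(d)}\|_\infty$. For $\iota\le d\le1$, fix two points of $U$ at which $u^{(d)}$ takes different values. At least one of these values is at distance at least $c$ from $\ell^{(d)}(0)$; let $y_d$ be the corresponding point. This proves (3). Since $k!\le(\log N)^k$ for $k\le\log N$, it also proves (2) with $\Lambda=C\log N$.

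Under the hypothesis of Theorem 3.4(1), take $Z=\emptyset$, and replace $\psi$ by the point mass at $0$, so that $u=\sigma$. The same choices give (2) with constant $\Lambda$. ∎

### C.2 Proof of Lemma 5.4

Hilbert's space-filling curve $\Psi:[0,1]\to[-\gamma,\gamma]^{m+n}$ is Hölder continuous with exponent $1/(m+n)$, and it maps uniform measure to uniform measure. We may therefore write $((-1)^ja_j,w_j)=\Psi(U_j)$, where the $U_j$ are independent and uniform on $[0,1]$.

Sort the $U_j$ with odd $j$ and those with even $j$ separately. By Hoeffding's inequality and a union bound, with probability $1-O(N^{-2})$, the $i$-th entry of each list is within $N^{-1/3}$ of $2i/N$ for all $i$.

If $N$ is odd, remove one odd-indexed unit with $\|a_j\|_\infty\le\zeta$. Such a unit exists except with probability $e^{-cN\zeta^m}$, and its removal changes each rank by at most one.

Now pair entries of equal rank. Paired values of $U$ differ by $O(N^{-1/3})$, so their images under $\Psi$ differ by $O(N^{-1/(3(m+n))})$. This is at most $\zeta$ for large $N$. ∎
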